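# The Least Number of Cauchy Stages in the Karhunen-Loève Transform of an ARMA Window, for Fixed and for Sinusoidal Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thornton showed that the covariance of a length-$M$ window of an ARMA($p,q$) process lies within rank $2m$, $m=\max(p,q)$, of a matrix diagonalized by the type-II cosine transform. The exact Karhunen-Loève transform is therefore that fixed core followed by $2m$ Cauchy stages. This paper determines how far the count can be lowered. For $M\ge10p-2$ no fixed basis, orthogonal or not, leaves a rank below $2p$ outside a null set of models. Redundancy helps only near two thresholds. For almost every AR($p$) model, the least rank left by $N\ge M$ fixed spanning vectors is $2p$ up to $N=3M/2-O(p)$, then $p$ from $3M/2$ to $2M-O(p)$, and zero from $2M-2$ on. Among cascades that start from a fixed Parseval frame of any length and end at the eigenvalues of the covariance or its inverse, the least number of stages is $2\kappa$, $\kappa=\max(p,\lfloor(p+q)/2\rfloor)$, for almost every model when $M\ge20\kappa$. The obstruction disappears when the frequencies of the core follow the poles. An explicit frame of $M+2\lfloor m/2\rfloor$ sinusoids represents the covariance with no departure. It gives the transform as the cosine transform followed, in each parity branch, by one Cauchy interpolation and $\lfloor m/2\rfloor$ stages. For a minimal model and $M\ge3m$, no cascade for the covariance on even and odd sinusoids has fewer stages. All statements concern exact arithmetic.

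## I. Introduction

The type-II discrete cosine transform (DCT-II) is the usual substitute for the Karhunen-Loève transform (KLT) of a stationary window, and recent work has turned the substitution into an identity. Reznik factored the first-order KLT into half-length transforms and one correction in each parity branch [2], [3]. The correction diagonalizes a rank-one update of a diagonal matrix and is a scaled Cauchy matrix, a device also used for path graphs in [5]. Thornton [1] obtained every order from the symmetry groups matched to the window. An ARMA($p,q$) window needs at most $\max(p,q)$ such stages per branch, and two autoregressive models are diagonalized together with $p_{\mathrm s}+p_{\mathrm n}$ stages per branch. The later recursion of [4] also has a correction of rank $p$ in each branch.

These counts are upper bounds. To our knowledge it has been open whether another fixed transform leaves a smaller rank, how many stages a core longer than the window can save, and how many a core tuned to the poles can save.

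The closest earlier constructions come from Toeplitz eigenvalue problems. Bini and Capovani related banded symmetric Toeplitz matrices to the type-I sine class [6], and Arbenz treated them as constrained problems for a longer circulant [7]. The moving-average case of our constructions is theirs in substance. Eigenvalue problems for rational symbols are treated in [8]. Approximation by a fixed class plus a matrix of low rank is studied for circulant and Hartley-type classes in [9], [10]. The negative results known to us concern multilevel matrices [11] or Frobenius distance from particular classes [12]. They do not determine the rank for a one-dimensional window.

The first group of results is a construction. The Carathéodory sinusoids, which [1] describes but does not use in its algorithm, form a core with no departure once a few more of them are taken (Theorem 1). This halves the number of stages, divides it by about four for two models of equal order, and is optimal for the KLT among sinusoidal cores (Theorem 2).

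The second group consists of lower bounds over all fixed cores. The rank $2p$ is optimal, and remains so until the core has nearly $3M/2$ vectors (Theorem 3). No matched group with bounded multiplicities does better (Corollary 2). The proof continues the covariance analytically until its poles reach the unit circle, where its imaginary part becomes positive semidefinite of rank $2p$.

The third result is the exact number of stages after the best fixed core, for all $p$ and $q$ (Theorem 4). The count of [1] is the least possible exactly when $q\le p$. Table I collects the numbers.

**Table I.** Stages in both branches together, under the hypotheses of Theorems 2 and 4. The core of the last column is applied as a DCT-II and one Cauchy interpolation per branch.

| Model | DCT-II [1] | Best fixed core | Best sinusoidal core |
|---|---|---|---|
| AR($p$), or ARMA with $q\le p$ | $2p$ | $2p$ | $2\lfloor p/2\rfloor$ |
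| ARMA with $q>p$ | $2q$ | $2\lfloor(p+q)/2\rfloor$ | $2\lfloor q/2\rfloor$ |
| MA($q$) | $2q$ | $2\lfloor q/2\rfloor$ | $2\lfloor q/2\rfloor$ |

## II. Setting

A model is a pair of real polynomials $a,b$ of degrees $p,q$, where $b(0)\ne0$ and $a(z)=a(0)\prod_j(1-\zeta_jz)$ has poles $|\zeta_j|<1$. Its spectrum is
$$S(\omega)=\frac{|b(e^{i\omega})|^2}{|a(e^{i\omega})|^2}=\frac{B(x)}{C(x)},\qquad x=2\cos\omega,$$
with real polynomials $B,C$ of degrees $q,p$. The model is minimal if $B$ and $C$ are coprime. "Almost every" refers to Lebesgue measure on the coefficients of $a$ and $b$. Rescaling $a$ changes no rank, so we take $a(0)=1$ when convenient.

Let $M\ge2$ and $n_0=(M-1)/2$. To $v\in\mathbb C^M$ attach $v(z)=\sum_{n=0}^{M-1}v_nz^n$ and $\hat v(\omega)=e^{-in_0\omega}v(e^{i\omega})$. Define the Toeplitz matrix $T(S)$ by
$$w^{\mathsf H}T(S)v=\int_{-\pi}^{\pi}S\,\hat v\,\overline{\hat w}\,\frac{d\omega}{2\pi}.$$
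The window covariance is $R=T(S)$. Its entries are rational functions of the coefficients of the model.

*Branches.* The even and the odd vectors under reversal form two branches, of dimensions $L=\lceil M/2\rceil$ and $L=\lfloor M/2\rfloor$, and $R$ preserves both. On a branch,
$$\hat v(\omega)=\beta(\omega)P_v(x),\tag{1}$$
where $v\mapsto P_v$ is a bijection onto the polynomials of degree below $L$. For the even and the odd branch, $\beta$ is $\cos(\omega/2)$ and $i\sin(\omega/2)$ when $M$ is even, and $1$ and $i\sin\omega$ when $M$ is odd. The DCT-II coefficients of $v$ in its branch are nonzero multiples of the values of $P_v$ at $L$ distinct points $2\cos(\pi k/M)$, the cosine grid.

*Cores.* A core is a complex $M\times N$ matrix $\Phi$ of rank $M$, with columns $\varphi_n$. It is *Parseval* if $\Phi\Phi^{\mathsf H}=I$, and *fixed* if it does not depend on the coefficients of the model. It is *sinusoidal* if each column is a multiple of $\cos\omega(n-n_0)$ or $\sin\omega(n-n_0)$ for some real $\omega$. The departure rank of a Hermitian matrix $Y$ is
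$$r_\Phi(Y)=\min\{\operatorname{rank}(Y-\Phi D\Phi^{\mathsf H}):D\text{ real diagonal}\}.$$

*Cascades.* A cascade on a Parseval core starts from a real diagonal matrix $D$ of size $N$. Each stage replaces the running diagonal matrix $\Lambda$ by the eigenvalues of one of two matrices:

- an *update* diagonalizes $\Lambda+\xi\psi\psi^{\mathsf H}$, with $\xi$ real;
- a *deletion* diagonalizes the compression of $\Lambda$ to a hyperplane $\psi^\perp$.

In both cases the eigenvectors are multiples of $(\Lambda-\lambda I)^{-1}\psi$, apart from the usual deflation, so the stage is a scaled Cauchy matrix [13], [14]. Let $V$ be the product of the orthonormal eigenbases of the stages and $\Lambda'$ the last diagonal. The cascade is *for $Y$* if $\Phi V$ is unitary and $Y=(\Phi V)\Lambda'(\Phi V)^{\mathsf H}$. For $Y=R$ or $R^{-1}$, the matrix $\Phi V$ is then a KLT. The KLT cascades of [1] are the case $N=M$, with updates only.

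**Proposition 1.** *On a Parseval core, the least number of stages in a cascade for $Y$ is*
$$s_\Phi(Y)=N-M+r_\Phi(Y).$$

*Proof.* A cascade for $Y$ has $N-M$ deletions, and $\Lambda'=V^{\mathsf H}(D+Z)V$ with $\operatorname{rank}Z$ at most the number of updates. The matrix $\Phi^{\mathsf H}\Phi$ projects orthogonally onto the range of $\Phi^{\mathsf H}$. Since $V$ has orthonormal columns and $\Phi V$ is unitary, $V$ spans that range. Hence $\Phi VV^{\mathsf H}=\Phi$ and $Y=\Phi(D+Z)\Phi^{\mathsf H}$.

Conversely, let $Y=\Phi D\Phi^{\mathsf H}+E$. Deleting an orthonormal basis of $\ker\Phi$ diagonalizes the compression of $D$ to the range of $\Phi^{\mathsf H}$, which $\Phi$ carries unitarily to $\Phi D\Phi^{\mathsf H}$. One update for each nonzero eigenvalue of $E$ completes the cascade. ∎

## III. Carathéodory Cores

Let $N\ge\max(M,p)$ with $N\equiv M\pmod 2$. Take $a(0)=1$ and the continuous argument that vanishes at $\omega=0$, and put
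$$\Theta(\omega)=(N+1)\omega-2\arg a(e^{i\omega}).$$
This function is odd, $\Theta(\pi)=(N+1)\pi$, and
$$\Theta'(\omega)=N+1-p+\sum_{j=1}^p\frac{1-|\zeta_j|^2}{|1-\zeta_je^{i\omega}|^2}>0.$$
Let $\omega_j$ solve $\Theta(\omega_j)=j\pi$. The *Carathéodory core* of $a$ of size $N$ has the columns
$$\varphi_j(n)=\sqrt{\frac{2}{\Theta'(\omega_j)}}\times\begin{cases}\cos\omega_j(n-n_0),&j\text{ odd},\\ \sin\omega_j(n-n_0),&j\text{ even},\end{cases}\qquad 1\le j\le N.\tag{2}$$

**Theorem 1.** *Let $\Phi$ be the core (2). For every real polynomial $F$ of degree at most $N-M+1$, the function $S_F=F(x)/C(x)$ satisfies*
$$T(S_F)=\Phi\operatorname{diag}\bigl(S_F(\omega_j)\bigr)\Phi^{\mathsf T}.$$

*Proof.* Both sides preserve the branches. Take $v,w$ in one branch and put $f=S_F\hat v\overline{\hat w}$, which is smooth, even and $2\pi$-periodic. Let $\epsilon=1$ for the even branch and $\epsilon=0$ for the odd one.

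*Poisson summation.* In the variable $\Theta$, the function $f/\Theta'$ is smooth with period $2\pi(N+1)$. Hence
$$\sum_{\substack{-N\le j\le N+1\\ j\equiv\epsilon\ (\mathrm{mod}\ 2)}}\frac{f(\omega_j)}{\Theta'(\omega_j)}=\sum_{l\in\mathbb Z}(-1)^{l\epsilon}\int_{-\pi}^{\pi}fe^{il\Theta}\,\frac{d\omega}{2\pi}.\tag{3}$$

*The aliases vanish.* With $z=e^{i\omega}$, the function $e^{i\Theta}=z^{N+1}a(1/z)/a(z)$ is analytic in the closed unit disc, and
$$fe^{i\Theta}=\frac{z^{N+1}F\,\hat v\,\overline{\hat w}}{a(z)^2}.$$
The trigonometric polynomial $F\hat v\overline{\hat w}$ has degree at most $N$. So for $l\ge1$ the function $fe^{il\Theta}$ is analytic in the disc and zero at the origin, and its integral vanishes. The substitution $\omega\mapsto-\omega$ gives the same for $l\le-1$. The right side of (3) is therefore $w^{\mathsf H}T(S_F)v$.

*The end nodes.* The node $\omega_0=0$ occurs in the odd branch, and $\omega_{N+1}=\pi$ occurs in the even branch for even $M$ and in the odd branch for odd $M$. In each case $\beta$ vanishes at the node, so $f$ does. The other nodes come in pairs $\pm\omega_j$, which gives the factor $2$ in (2). ∎

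The rule (3) is Szegő quadrature for a Bernstein-Szegő weight [15], [16]. Its nodes are the Carathéodory frequencies of [1, Prop. 20] for the length $N+1$. What matters here is that one rule serves both $F=C$ and $F=B$, and so represents the identity and the covariance together. For $p=1$ and $N=M$ the core is the classical first-order KLT [17], in the phase form of [2], [3].

For $a=1$ the core consists of the middle $M$ rows of the type-I sine transform (DST-I) of length $N$. We call it the *sine core*. It is fixed, and it is Parseval by Theorem 1.

**Corollary 1.** *For every ARMA($p,q$) model, the sine core of size $N$ leaves a departure of rank at most $t=\max\bigl(p,\;q-1-(N-M)\bigr)$ in each branch.*

*Proof.* We may assume $M>2t$. The vectors of a branch with $\hat v=C(x)\hat u$, where $u$ has length $M-2t$ and the same parity, form a subspace of codimension $t$. For such $v$ and any $w$ in the branch, $f=S\hat v\overline{\hat w}=B\hat u\overline{\hat w}$ is a trigonometric polynomial of degree at most $q-t+M-1\le N$. As $e^{i\Theta}=z^{N+1}$, the aliases in (3) vanish. So $v$ lies in the kernel of $R-\Phi\operatorname{diag}(S(\omega_j))\Phi^{\mathsf T}$. ∎

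## IV. A Fast Form with Half the Stages

Lagrange interpolation from nodes $y_i$, with $\Pi(x)=\prod_i(x-y_i)$, reads
$$P(x_j)=\Pi(x_j)\sum_i\frac{P(y_i)}{\Pi'(y_i)\,(x_j-y_i)}.\tag{4}$$
Its matrix is a scaled Cauchy matrix, except that a row with $x_j=y_i$ copies one value. We call it, with any further diagonal scalings, a Cauchy interpolation.

**Theorem 2.** *(a) [one model] Let $m=\max(p,q)$ and $M\ge p$. The Carathéodory core of size $N=M+2\lfloor m/2\rfloor$ is Parseval and has $r_\Phi(R)=0$. The KLT is the DCT-II followed, in each branch, by one Cauchy interpolation with orthonormal columns and $\lfloor m/2\rfloor$ deletions.*

*(b) [two models] Let a signal and a noise have orders $(p_{\mathrm s},q_{\mathrm s})$ and $(p_{\mathrm n},q_{\mathrm n})$, with $S_{\mathrm n}>0$ and $M\ge p_{\mathrm s}+p_{\mathrm n}$. Put $m=\max(q_{\mathrm s}+p_{\mathrm n},\,q_{\mathrm n}+p_{\mathrm s})$. There is a matrix $W$ with $W^{\mathsf T}R_{\mathrm n}W=I$ and $W^{\mathsf T}R_{\mathrm s}W$ diagonal, such that $W^{\mathsf T}$ is the DCT-II followed, in each branch, by one transposed Cauchy interpolation and $\lfloor m/2\rfloor$ deletions.*

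*(c) [optimality] For every minimal model with $M\ge3m$, $m=\max(p,q)$, every sinusoidal Parseval core has $s_\Phi(R)\ge2\lfloor m/2\rfloor$, even if it is chosen for that model.*

*Proof.* (a) Since $N-M+1\ge m$, Theorem 1 applies to $F=C$ and to $F=B$. It gives $\Phi\Phi^{\mathsf T}=I$ and $r_\Phi(R)=0$. A branch of dimension $L$ has $L+\lfloor m/2\rfloor$ columns, so the cascade of Proposition 1 consists of $\lfloor m/2\rfloor$ deletions in each branch.

With $U$ the DCT-II basis, the transform is $V^{\mathsf T}(\Phi^{\mathsf T}U)U^{\mathsf T}$. The middle factor has orthonormal columns. By (1) it carries the scaled values of $P_v$ on the cosine grid to its scaled values at the points $2\cos\omega_j$, so it is given by (4).

(b) Use the core of $a=a_{\mathrm s}a_{\mathrm n}$ of size $M+2\lfloor m/2\rfloor$. Both spectra have the form $F/|a|^2$ with $\deg F\le m$. Put $\Psi=\Phi\operatorname{diag}(S_{\mathrm n}(\omega_j))^{1/2}$ and $D=\operatorname{diag}(S_{\mathrm s}(\omega_j)/S_{\mathrm n}(\omega_j))$. Theorem 1 gives
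$$\Psi\Psi^{\mathsf T}=R_{\mathrm n},\qquad \Psi D\Psi^{\mathsf T}=R_{\mathrm s}.$$
Then $\lfloor m/2\rfloor$ deletions per branch give an orthonormal eigenbasis $V$ of the compression of $D$ to the range of $\Psi^{\mathsf T}$. Define $W$ by $\Psi^{\mathsf T}W=V$. It satisfies $W^{\mathsf T}R_{\mathrm n}W=I$ and $W^{\mathsf T}R_{\mathrm s}W=V^{\mathsf T}DV$.

Any left inverse of $\Psi^{\mathsf T}$ recovers $W$ from $V$. One left inverse is interpolation from the points $2\cos\omega_j$ back to the cosine grid, followed by the inverse DCT-II. Transposing gives the stated form.

(c) *The departure is a Hankel form.* The departure preserves the branches, so its rank is the sum of its ranks on them. Fix a branch with $n\ge L$ columns and departure rank $r$. Put $e=n-L+r$ and suppose $e<\lfloor m/2\rfloor$.

Let $\mu$ be the image of $|\beta|^2d\omega/2\pi$ under $x=2\cos\omega$. By (1), the columns evaluate $P_v$ at real nodes $x_1,\dots,x_n$, up to scalars. The Parseval property says that these nodes carry a quadrature rule for $\mu$ exact through degree $2L-2$. In the monomial basis, the departure is the $L\times L$ Hankel matrix of a real functional
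$$\mathcal E(f)=\int f\,\frac BC\,d\mu-\sum_jd_jf(x_j).$$

*An annihilating polynomial.* Let $J_i$ be the space of real polynomials $\eta$ of degree at most $i$ with $\mathcal E(\eta h)=0$ whenever $\deg h\le2L-2-i$. The number $\rho_i=i+1-\dim J_i$ is the rank of a rectangular Hankel matrix, so $\rho_i=\rho_{2L-2-i}$. Also $\rho_{L-1}=r<L$, so $J_{L-1}\ne0$. Since $J_i+xJ_i\subseteq J_{i+1}$, the ranks $\rho_i$ do not increase for $i\ge L-1$. Hence $\rho_r=\rho_{2L-2-r}\le r$, and $J_r$ contains some $\eta\ne0$.

*Too much orthogonality.* Put $\chi=\eta\prod_j(x-x_j)$, of degree at most $L+e$, and put $d=L-2-e$. For $\deg h\le d$, the choice of $\eta$ gives $\int\chi h\,(B/C)\,d\mu=0$, and the quadrature rule gives $\int\chi h\,d\mu=0$. So $\chi$ is orthogonal in $L^2(\mu/C)$ to all $Bh_1+Ch_2$ with $\deg h_1,\deg h_2\le d$.

From $M\ge3m$ we have $d\ge m-1$. As $B$ and $C$ are coprime, the map $(h_1,h_2)\mapsto Bh_1+Ch_2$ has a kernel of dimension $d-m+1$. Its image is therefore the space of all polynomials of degree at most $d+m$. But $2e\le m-2$ gives $\deg\chi\le d+m$, so $\chi$ is orthogonal to itself, which is impossible. ∎

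For AR($p$), part (a) uses $1+\lfloor p/2\rfloor$ Cauchy matrices per branch in place of $p$. For two autoregressive models, part (b) uses $1+\lfloor\max(p_{\mathrm s},p_{\mathrm n})/2\rfloor$ in place of the $p_{\mathrm s}+p_{\mathrm n}$ of [1, Prop. 14]. It also covers the ARMA pairs left out there. The interpolation is not a stage, because its nodes are values of $2\cos\omega$ and not the running eigenvalues. The next two sections show that for AR($p$) the saving cannot be obtained from stages alone after a fixed core.

## V. The Departure from Any Fixed Core

**Theorem 3.** *Let $p\ge1$.*

*(a) [lower bounds] For every fixed core of size $N$, every $q$, and almost every ARMA($p,q$) model,*
$$r_\Phi(R)\ge2p\ \text{ if }N\le\lfloor3M/2\rfloor-5p+1,\qquad r_\Phi(R)\ge p\ \text{ if }N\le2M-4p+1.$$
*In particular, every fixed basis has $r_\Phi(R)\ge2p$ for almost every model when $M\ge10p-2$.*

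*(b) [attainment] If $q\le p+1$, there are fixed cores of sizes $M$, $\lfloor3M/2\rfloor-1$ and $2M-2$ whose departure ranks are at most $2p$, $p$ and $0$, respectively, for every model.*

Two propositions prepare the proof. For $\zeta\in(\mathbb C\setminus\{0\})^p$ write
$$\operatorname{ev}_\zeta v=\bigl(v(\zeta_j),\,v(1/\zeta_j)\bigr)_{j=1}^p\in\mathbb C^{2p}.$$

**Proposition 2.** *Let $\mathcal N$ be a subspace of $\mathbb C^M$.*

*(a) If $\dim\mathcal N>\lceil M/2\rceil$, there are $v,w\in\mathcal N$ with $v(z)w(1/z)\not\equiv w(z)v(1/z)$.*

*(b) For $\zeta$ outside the zero set of some nonzero polynomial, the rank of $\operatorname{ev}_\zeta$ on $\mathcal N$ is $2p$ if $\dim\mathcal N\ge\lceil M/2\rceil+p$, and at least $p$ if $\dim\mathcal N\ge p$.*

*Proof.* (a) Suppose the identity holds for all $v,w\in\mathcal N$, and let $\operatorname{ord}v$ be the lowest exponent in $v(z)$. Comparing highest exponents shows that $\deg v+\operatorname{ord}v$ is constant on $\mathcal N\setminus\{0\}$. The degree takes $\dim\mathcal N$ distinct values there, and hence so does $\deg v-\operatorname{ord}v$. These values lie in $[0,M-1]$ and have the same parity, so there are at most $\lceil M/2\rceil$ of them.

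(b) The minors of $\operatorname{ev}_\zeta$ are Laurent polynomials in $\zeta$, so it suffices to find one point with the stated rank. The second claim holds because point evaluations span the dual of $\mathcal N$.

For the first, use (a) to choose $\zeta_1$ at which $v\mapsto(v(\zeta_1),v(1/\zeta_1))$ has rank two. Divide its kernel by $(z-\zeta_1)(z-1/\zeta_1)$. The result is a subspace of $\mathbb C^{M-2}$ of dimension at least $\lceil(M-2)/2\rceil+p-1$. Induction on $p$, with the remaining points different from $\zeta_1^{\pm1}$, gives rank $2p$. ∎

A constructible set is a finite Boolean combination of zero sets of complex polynomials. We use two standard facts [18]. Its image under a polynomial map is constructible (Chevalley's theorem). If it lies in no hypersurface, it contains the complement of a hypersurface.

**Proposition 3.** *Let $\mathcal Z\subseteq\mathbb C^{M\times M}$ be constructible and closed under multiplication by nonzero scalars. Suppose $R\in\mathcal Z$ for a set of ARMA($p,q$) models of positive measure, $p\ge1$. Let $h$ be a nonzero polynomial in $p$ variables. Then there are an invertible $X\in\mathcal Z$, a point $\zeta$ with $|\zeta_j|=1$ and $h(\zeta)\ne0$, and numbers $\gamma_j>0$, such that*
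$$\operatorname{Im}v^{\mathsf H}Xv=\sum_{j=1}^p\gamma_j\bigl(|v(\zeta_j)|^2+|v(1/\zeta_j)|^2\bigr)\qquad\text{for all }v\in\mathbb C^M.\tag{5}$$

*Proof.* By Fubini's theorem, fix $b$ so that $R\in\mathcal Z$ for a set of positive measure of polynomials $a$ with $a(0)=1$.

*The covariance as a function of the poles.* Put $x_j=\zeta_j+1/\zeta_j$, so that $C(x)=\prod_j\zeta_j(x_j-x)$. For distinct $x_j$,
$$\frac{B(x)}{\prod_j(x_j-x)}=Q(x)+\sum_j\frac{\alpha_j}{x_j-x},\qquad \alpha_j=\frac{B(x_j)}{\prod_{l\ne j}(x_l-x_j)},$$
where the coefficients of the polynomial $Q$ are real polynomials in the $x_j$. For $|\zeta_j|<1$, the $k$th Fourier coefficient of $1/(x_j-x)$ is $\zeta_j^{|k|}/(\zeta_j^{-1}-\zeta_j)$. Thus for a model with distinct poles, $(\prod_j\zeta_j)R$ equals
$$X(\zeta)=T(Q)+\sum_j\frac{\alpha_j}{\zeta_j^{-1}-\zeta_j}\bigl[\zeta_j^{|k-l|}\bigr]_{k,l}.$$
This is a rational function of $p$ independent complex variables, and $\det X\not\equiv0$.

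*Continuation.* The set of $\zeta$ at which $X(\zeta)$ is defined, invertible and in $\mathcal Z$ is constructible. Suppose a nonzero polynomial vanished on it. Its product over all permutations of the variables would be a nonzero polynomial in the coefficients of $a$ that vanishes on a set of positive measure, which is impossible. So the set contains the complement of a hypersurface.

*Poles on the circle.* Choose distinct $x_j\in(-2,2)$ with $B(x_j)\ne0$. Then $Q$ is real and the $\alpha_j$ are real and nonzero. Of the two solutions $\zeta_j=e^{i\theta_j}$ of $\zeta_j+1/\zeta_j=x_j$, take the one with $\alpha_j\sin\theta_j>0$. These conditions define a nonempty open set of $\theta\in\mathbb R^p$. No nonzero polynomial vanishes on an open part of the torus, so we may also require that $X=X(\zeta)$ be invertible, that $X\in\mathcal Z$, and that $h(\zeta)\ne0$.

The matrix $X$ is complex symmetric, and $\zeta_j^{-1}-\zeta_j=-2i\sin\theta_j$. Therefore
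$$\frac{X-X^{\mathsf H}}{2i}=\sum_j\frac{\alpha_j}{2\sin\theta_j}\bigl[\cos\theta_j(k-l)\bigr]_{k,l},$$
which is (5) with $\gamma_j=\alpha_j/(4\sin\theta_j)$. ∎

*Proof of Theorem 3.* (a) *Choice of the poles.* For $A\subseteq\{1,\dots,N\}$ let
$$\mathcal N_A=\{v:\varphi_n^{\mathsf H}v=0\text{ for all }n\in A\}.$$
Let $h$ be the product of the polynomials that Proposition 2(b) gives for these finitely many subspaces.

Suppose $r_\Phi(R)\le t$ on a set of positive measure. Apply Proposition 3 to the set of matrices $\Phi D\Phi^{\mathsf H}+E$ with $D$ complex diagonal and $\operatorname{rank}E\le t$. Write the resulting $X$ in this form and put $\mathcal K=\ker E$. Then $\mathcal K$ has codimension at most $t$, and with the real numbers $\delta_n=\operatorname{Im}D_{nn}$,
$$\operatorname{Im}v^{\mathsf H}Xv=\sum_n\delta_n|\varphi_n^{\mathsf H}v|^2\qquad\text{for }v\in\mathcal K.\tag{6}$$
The next two steps use only (5), (6) and this codimension.

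*Few weights are positive.* Let $A=\{n:\delta_n>0\}$. By (5), the form (6) vanishes on $\mathcal K\cap\ker\operatorname{ev}_\zeta$, which has dimension at least $M-t-2p$. The image of this space under the injective map $\Phi^{\mathsf H}$ thus contains no nonzero vector supported in $A$. So $|A|\le N-(M-t-2p)$, and
$$\dim\mathcal N_A\ge2M-N-t-2p.$$

*The other weights cannot help.* On $\mathcal N_A\cap\mathcal K$ the right side of (6) is at most zero, so $\operatorname{ev}_\zeta$ vanishes there by (5). Hence $\operatorname{ev}_\zeta$ has rank at most $t$ on $\mathcal N_A$. Proposition 2(b) now gives
$$t<2p\ \Longrightarrow\ N+t>\lfloor3M/2\rfloor-3p,\qquad\quad t<p\ \Longrightarrow\ N+t>2M-3p.\tag{7}$$
Taking $t=2p-1$ and $t=p-1$ proves (a).

(b) By Corollary 1, the DST-I leaves rank at most $p$ in each branch. On a branch of dimension $L$, the form $v^{\mathsf H}Rv$ is a real linear functional of the polynomial $|P_v|^2$, whose degree is at most $2L-2$. It is therefore a real combination of the values of $|P_v|^2$ at any $2L-1$ distinct points of $(-2,2)$. So $2L-1$ fixed sinusoids leave no departure on that branch. Using them on the odd branch gives size $\lfloor3M/2\rfloor-1$, and using them on both gives size $2M-2$. ∎

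For $p=1$, the bound for bases starts at $M=8$, the block length of image coding. The exceptional set cannot be removed, since a fixed basis may be the KLT of one particular model. Countable unions of null sets are null, so the bound survives if each model may choose its core from a countable library.

The same argument covers the matched groups of [1], including those that fix the basis only up to small blocks. Suppose no complex irreducible representation occurs more than $\nu$ times in a unitary representation. Then its commutant, and the restriction of the commutant to any invariant subspace, has in some orthonormal basis the form
$$\mathcal A=\bigoplus_i\mathbb C^{\nu_i\times\nu_i}\otimes I_{d_i},\qquad \nu_i\le\nu.\tag{8}$$

**Corollary 2.** *Let $\mathcal A$ be a fixed algebra of $M\times M$ matrices of the form (8), with $p\ge1$ and $M\ge10\nu p$. For almost every ARMA($p,q$) model, $\operatorname{rank}(R-Y)\ge2p$ for all $Y\in\mathcal A$.*

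*Proof.* Suppose not. Take $h$ from Proposition 2(b) for the finitely many sums of components of (8). Proposition 3 gives $X=Y+E$ with $Y\in\mathcal A$ and $\operatorname{rank}E\le2p-1$.

The matrix $\Delta=(Y-Y^{\mathsf H})/2i$ lies in $\mathcal A$, and its form equals (5) on $\ker E$. That form vanishes on a subspace of codimension at most $4p-1$, so $\Delta$ has at most $4p-1$ positive eigenvalues. An eigenvalue on the $i$th component has multiplicity at least $d_i$. So the components on which $\Delta$ has a positive eigenvalue have total dimension at most $\nu(4p-1)$.

The sum $\mathcal N$ of the other components has dimension at least $\lceil M/2\rceil+p$. The form of $\Delta$ is at most zero on $\mathcal N$, so $\operatorname{ev}_\zeta$ vanishes on $\mathcal N\cap\ker E$. This contradicts Proposition 2(b). ∎

The bound does not follow from commutativity of the class alone. An AR($p$) covariance with distinct poles has entries $\sum_j\varsigma_j\zeta_j^{|k-l|}$. Subtracting the rank-$p$ matrix with entries $\sum_j\varsigma_j\zeta_j^{\,l-k}$ leaves a lower triangular Toeplitz matrix, and such matrices commute. The second $p$ comes from closure of the class under the adjoint.

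## VI. The Number of Stages After a Fixed Core

**Theorem 4.** *Let $\kappa=\max\bigl(p,\lfloor(p+q)/2\rfloor\bigr)$ and $M\ge20\kappa$.*

*(a) [lower bound] For every fixed Parseval core of any size and almost every ARMA($p,q$) model, every cascade for $R$ or for $R^{-1}$ has at least $2\kappa$ stages.*

*(b) [attainment] On the sine core of size $M+2(\kappa-p)$, every model has a cascade for $R$ with at most $2\kappa$ stages.*

The part of the bound that involves $q$ comes from differentiating the departure with respect to the model. The tangent condition used is the one familiar from spaces of matrices of bounded rank [20]. The last step adapts the moment-matrix bound on the number of nodes of a cubature rule [21].

*Proof.* (b) Since $2(\kappa-p)\ge q-p-1$, Corollary 1 gives $r_\Phi(R)\le2p$. Proposition 1 gives the count.

(a) Let $Y$ stand for $R$ or for $R^{-1}$. We prove $s_\Phi(Y)\ge2p$ and $s_\Phi(Y)\ge2\lfloor(p+q)/2\rfloor$ separately.

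*The bound $2p$.* Suppose $p\ge1$ and $r_\Phi(Y)\le r$ on a set of positive measure, where $s=N-M+r<2p$. If $Y=R$, then (5) and (6) hold with $t=r$, as in the proof of Theorem 3.

If $Y=R^{-1}$, apply Proposition 3, with the same $h$, to the invertible matrices whose inverse is $\Phi D\Phi^{\mathsf H}+E$ with $D$ complex diagonal and $\operatorname{rank}E\le r$. The vectors $y\in\ker E$ for which $D\Phi^{\mathsf H}y$ lies in the range of $\Phi^{\mathsf H}$ form a subspace of codimension at most $s$. For such $y$, the vector $v=X^{-1}y$ satisfies $\Phi^{\mathsf H}v=D\Phi^{\mathsf H}y$. Hence
$$v^{\mathsf H}Xv=(\Phi^{\mathsf H}v)^{\mathsf H}\Phi^{\mathsf H}y=\sum_{n:\,D_{nn}\ne0}D_{nn}^{-1}\,|\varphi_n^{\mathsf H}v|^2,$$
so (6) holds with $t=s$.

In both cases $t<2p$ and $N+t\le M+4p\le\lfloor3M/2\rfloor-3p$. This contradicts (7).

*Differentiating the departure.* Let $k=\lfloor(p+q)/2\rfloor\ge1$, and suppose $s_\Phi(Y)<2k$ on a set of positive measure. This set is semialgebraic, so it contains a ball. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on a ball is continuously differentiable on a smaller ball [19]. So on some ball
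$$Y=\Phi D\Phi^{\mathsf H}+E,$$
where $D$ is real, diagonal and continuously differentiable, $E$ has constant rank $r$, and $s=N-M+r<2k$.

Choose a minimal model in the ball at which the maps $a\mapsto C$ and $b\mapsto B$ have nonsingular derivatives, with $a(0)$ left free. This is possible because their Jacobians are polynomials that do not vanish at $a=1$ and $b=1$. The derivatives of $S$ at this model are the functions $g/C^2$ with $g=\dot BC-B\dot C$. By coprimality, $g$ ranges over all real polynomials of degree at most $p+q$.

Constant rank implies $w^{\mathsf H}\dot Ev=0$ for $v,w\in\ker E$. To see this, extend $v$ to a differentiable family of null vectors and multiply $\dot Ev+E\dot v=0$ by $w^{\mathsf H}$.

If $Y=R$, put $\mathcal K=\ker E$ and $G=\Phi^{\mathsf H}$. If $Y=R^{-1}$, so that $\dot Y=-R^{-1}\dot RR^{-1}$, put $\mathcal K=R^{-1}\ker E$ and $G=\Phi^{\mathsf H}R$. Regard vectors as Laurent polynomials, with $x=z+1/z$ and the inner product $\langle v,w\rangle=\int v\,\bar w\,C^{-2}\,d\omega/2\pi$. In either case there are real diagonal matrices $D_g$, linear in $g$, with
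$$\langle gv,w\rangle=(Gw)^{\mathsf H}D_g\,Gv\qquad\text{for }v,w\in\mathcal K,\ \deg g\le2k.\tag{9}$$
Here $\dim\mathcal K=M-r$, and $G\mathcal K$ has codimension $s$ in $\mathbb C^N$.

*Most coordinates are quadrature nodes.* The vectors $v\in\mathcal K$ with $xv\in\mathcal K$ form a subspace of codimension at most $r+2$ in $\mathcal K$. For such $v$ and $\deg g<2k$, (9) shows that
$$D_{xg}Gv-D_gG(xv)\in(G\mathcal K)^\perp.$$
So this vector vanishes after at most $s$ further linear conditions on $v$. Impose them for two polynomials $g$ and $f$ of degree below $2k$. Then the diagonal matrix $D_fD_{xg}-D_gD_{xf}$ annihilates a subspace of $\mathbb C^N$ of codimension at most $3s+r+2$, and so has at most that many nonzero entries.

Each entry is a bilinear form in $(g,f)$, and one pair makes all the nonzero forms nonzero at once. The set $A$ of indices whose form is not identically zero therefore has $|A|\le3s+r+2$.

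For $n\notin A$, the numbers $\sigma_i=(D_{x^i})_{nn}$ satisfy $\sigma_{i+1}\sigma_j=\sigma_i\sigma_{j+1}$ for $0\le i,j<2k$. If $\sigma_0\ne0$ they form a geometric sequence. If $\sigma_0=0$, then $\sigma_i=0$ for all $i<2k$. In both cases the Hankel matrix $H_n=[\sigma_{i+j}]_{i,j=0}^k$ has rank at most one.

*Growth under multiplication by $x$.* Let $\mathcal W_0=\{v\in\mathcal K:(Gv)_n=0\text{ for all }n\in A\}$. Since $r\le s<2k$ and $M\ge20k$,
$$\dim\mathcal W_0\ge M-r-|A|\ge M-5s-2>\lceil M/2\rceil.$$
By Proposition 2(a), $\mathcal W_0$ contains two polynomials whose ratio is not a function of $x$. So $\mathcal W_j=\mathcal W_0+x\mathcal W_0+\dots+x^j\mathcal W_0$ has dimension at least $2j+2$ for every $j$.

Multiplication by $x$ maps $\mathcal W_j/\mathcal W_{j-1}$ onto $\mathcal W_{j+1}/\mathcal W_j$, so the increments of $\dim\mathcal W_j$ do not increase. Each increment is therefore at least two, and
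$$\dim\mathcal W_k\ge M-r-|A|+2k.\tag{10}$$

*The moment matrix.* For $v_0,\dots,v_k\in\mathcal W_0$, (9) gives
$$\Bigl\|\sum_{i=0}^kx^iv_i\Bigr\|^2=\sum_{n\notin A}\ \sum_{i,j=0}^k(H_n)_{ij}\,(Gv_i)_n\,\overline{(Gv_j)_n}.$$
The Hermitian form on the left has rank $\dim\mathcal W_k$, and the one on the right has rank at most $N-|A|$. With (10) this gives $2k\le N-M+r=s$, a contradiction. ∎

Theorem 4 separates two models that look alike in [1]. The MA($p$) covariance and the AR($p$) precision with the same polynomial differ only in their corners, and both take $2p$ stages after the DCT-II. A longer fixed core brings the first down to $2\lfloor p/2\rfloor$. For almost every model, no fixed core saves a single stage on the second.

## VII. Conclusion

For almost every AR($p$) model on a window of length at least $20p$, the rank $2p$ and the $2p$ stages of [1] are the best that any fixed core allows. A moving-average order above $p$ costs only about half as many additional stages as in [1], and the resulting count $2\max(p,\lfloor(p+q)/2\rfloor)$ is exact under the hypotheses of Theorem 4. A further saving requires a core that depends on the model. Carathéodory's sinusoids supply one, reach $2\lfloor\max(p,q)/2\rfloor$ stages at the price of one interpolation per branch, and are optimal among sinusoidal cascades for the covariance.

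The lower bounds concern exact ranks and cascades in the sense of Section II. They do not bound general arithmetic circuits or approximations at a fixed accuracy, and the new factorization has not been tested in floating point. One case of the rank problem is left open. For a square orthonormal core and $M\ge20\kappa$, Theorem 4 and Corollary 1 place the least departure rank between $2\kappa$ and $2\max(p,q-1)$. These agree for $q\le p+2$, where the DST-I is optimal, and differ for larger $q$.

## References

[1] M. A. Thornton, "Karhunen-Loève transforms of autoregressive windows based on matched symmetry groups," arXiv:2611.11624, 2026.

[2] Y. A. Reznik, "Direct factorization of the Karhunen-Loève transform of AR(1) sources," arXiv:2608.06522, 2026.

[3] Y. A. Reznik, "Exact fast factorizations of the AR(1) Karhunen-Loève transform," arXiv:2609.20221, 2026.

[4] Y. A. Reznik, "The butterfly is universal: Symmetric folds of AR($p$) Karhunen-Loève transforms," arXiv:2612.17439, 2026.

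[5] S. Fernández-Menduiña, E. Pavez, and A. Ortega, "Fast DCT+: A family of fast transforms based on rank-one updates of the path graph," in *Proc. IEEE ICASSP*, 2025.

[6] D. Bini and M. Capovani, "Spectral and computational properties of band symmetric Toeplitz matrices," *Linear Algebra Appl.*, vol. 52/53, 1983.

[7] P. Arbenz, "Computing eigenvalues of banded symmetric Toeplitz matrices," *SIAM J. Sci. Stat. Comput.*, vol. 12, 1991.

[8] D. Bini and F. Di Benedetto, "Solving the generalized eigenvalue problem for rational Toeplitz matrices," *SIAM J. Matrix Anal. Appl.*, vol. 11, 1990.

[9] I. Oseledets and E. Tyrtyshnikov, "A unifying approach to the construction of circulant preconditioners," *Linear Algebra Appl.*, vol. 418, 2006.

[10] F. Tudisco, C. Di Fiore, and E. E. Tyrtyshnikov, "Optimal rank matrix algebras preconditioners," *Linear Algebra Appl.*, vol. 438, 2013.

[11] S. Serra Capizzano and E. Tyrtyshnikov, "How to prove that a preconditioner cannot be superlinear," *Math. Comp.*, vol. 72, 2003.

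[12] D. Fasino, D. Furchì, V. Loi, and S. Serra-Capizzano, "Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: A negative result," arXiv:2610.16723, 2026.

[13] G. H. Golub, "Some modified matrix eigenvalue problems," *SIAM Rev.*, vol. 15, 1973.

[14] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[16] W. B. Jones, O. Njåstad, and W. J. Thron, "Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle," *Bull. London Math. Soc.*, vol. 21, 1989.

[17] W. D. Ray and R. M. Driver, "Further decomposition of the Karhunen-Loève series representation of a stationary random process," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006, ch. 1.

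[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998, chs. 6 and 7.

[20] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[21] A. H. Stroud, *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.
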